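\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\SP}[1]{{\cal P}^{#1}}
\newcommand{\realT}{\mathcal{T}}

\title{A short proof of the optimality of Brownian motion\\ in the potential game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Freund's theorem that, in the limit of small
steps, Brownian motion is the min/max optimal adversary for every
potential with four positive derivatives. The proof rests on two
convexity inequalities about a single iteration, and assumes nothing
about the growth of the potential. The same inequalities give a bound
against adversaries that vary their step size. An example shows that
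the limit of small steps cannot be dropped.
\end{abstract}

\section{Introduction}

In decision-theoretic online learning~\cite{FS97} a learner repeatedly
spreads weight over a set of actions, and an adversary then decides
what each action gains. The {\em regret} with respect to an action is
its total gain minus that of the learner. One way to keep most regrets
small is to fix a positive increasing {\em potential} $\phi$ and
control the {\em score} $\E\phi(R)$, where $R$ is the regret with
respect to a random action. By Markov's inequality, the fraction of
actions with regret at least $r$ is then at most $\E\phi(R)/\phi(r)$.

Freund~\cite{Freund21} made the final score the payoff of the {\em
discrete time game} of Figure~\ref{fig:game}. The actions form a
divisible mass, so the state is just the distribution of $R$, and the
adversary can split the actions that share a regret in any proportions.

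\begin{figure}[ht!]
\framebox{
\begin{minipage}[t]{6.2in}
Input: a potential $\phi$, a horizon $\realT$, and a maximal step size
$\sigma$ (in~\cite{Freund21}, $\sigma=1$).

\medskip
While $t<\realT$:
\begin{enumerate}
\item The adversary announces a step size
  $0<s\le\min(\sigma,\sqrt{\realT-t})$.
\item The learner picks a weight function $P\ge0$ with $\E P(R)=1$.
\item The adversary picks the conditional distribution, given $R$, of
  a gain $y\in[-s,s]$. The learner's gain $\ell=\E[P(R)\,y]$ must
  satisfy $|\ell|\le s^2$.
\item $R$ becomes $R+y-\ell$, and $t$ becomes $t+s^2$.
\end{enumerate}
The adversary must reach $\realT$ in finitely many iterations. The
learner then pays $\E\phi(R)$.
\end{minipage}}
\caption{Freund's discrete time game \label{fig:game}}
\end{figure}

\begin{definition}[The class $\SP{k}$]
We write $\phi\in\SP{k}$ if $\phi:\reals\to\reals$ is $k$ times
differentiable and $\phi,\phi',\ldots,\phi^{(k)}>0$ everywhere.
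\end{definition}

The main theorem of~\cite{Freund21} says that Brownian motion is the
optimal adversary for all $\phi\in\SP{4}$ at once. More precisely, an
adversary that plays a random walk gains by refining its steps, and as
the steps shrink, the scores that the two players can guarantee both
tend to the score of Brownian motion.

The original proof solves backward recursions for an integer time game
and rescales them to a nested family of lattices. It then proves the
two halves of the theorem separately. Convergence is argued on the
lattices and extended by density. The preference for small steps uses
a four-step expansion, divided differences, Popoviciu's theorem on
$n$-convex functions, and a double induction.

Here both halves come from one observation: the value
$\frac12(\phi(x+s)+\phi(x-s))$ of a fair step is convex {\em as a
function of $s^2$}. By Jensen's inequality, a step $\pm s$ is therefore
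the adversary's worst choice among all symmetric steps of variance
$s^2$. Comparing it with several smaller steps gives the preference for
small steps. Comparing it with a Gaussian step bounds the guarantees of
both players by Brownian scores before any limit is taken, and
convergence follows by squeezing.

Section~\ref{sec:one} proves the two inequalities we need, and
Section~\ref{sec:proof} deduces the theorem. The squeeze misses one
boundary case, in which the Brownian score is finite but becomes
infinite for every longer horizon. Appendix~\ref{app:tail} settles that
case. Section~\ref{sec:variable} goes beyond the theorem and is not
used in its proof.

\section{Related work}

The game, the theorem and the two equal-step strategies are
Freund's~\cite{Freund21}, and his is the only earlier proof we know
of. His paper also discusses anytime and second order regret bounds,
which we do not treat; see~\cite{FHPQW26} for later work on those.

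Neither of our two inequalities is new. Lemma~\ref{lem:chord} is the
chord bound familiar from Hoeffding~\cite{Hoeffding63}, used as it is
in~\cite{Freund21} and in drifting games~\cite{Schapire01,LS14}.
Lemma~\ref{lem:jensen} goes back to Eaton~\cite{Eaton70,Eaton74}, and
its proof by Jensen's inequality appears, for even functions, in
Pinelis~\cite[Theorem~4.1]{Pinelis94}. Both are proved in full below.
What we add is the use of Eaton's inequality on both sides of the game.
Besides shortening the argument, this fills a gap. The potentials are
unbounded, so the central limit theorem, on which~\cite{Freund21}
relies, does not by itself give convergence of the scores.

Wang and Kohn~\cite{WK22} use Taylor expansion to obtain heat equation
limits for drifting games whose final potential is a step function.
Pinelis~\cite{Pinelis06} compares martingales having skewed increments
with Gaussians under a higher order of convexity. His result suggested
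the example in Section~\ref{sec:variable}.

\section{Main Results}

Start the game at any time $t<\realT$ from any bounded random regret
$R_0$, and put $\tau=\realT-t$. A constant $R_0$ is what~\cite{Freund21}
calls the state $(t,R_0)$. Let $S_n$ be a sum of $n$ independent fair
signs and let $Z$ be standard normal, both independent of $R_0$. Define
\[
  B(n,s)=\E\phi(R_0+sS_n),\qquad
  G(v)=\E\phi(R_0+\sqrt v\,Z)\in(0,\infty].
\]
Thus $G(\tau)$ is the final score when the regrets follow Brownian
motion from $t$ to $\realT$. For $n\ge1$ define the step size and the
{\em lower} and {\em upper potentials}
\[
  s_n=\sqrt{\tau/n},\qquad L_n=B(n,s_n),\qquad
  U_n=B\bigl(n,s_n(1+s_n)\bigr).
\]

\begin{theorem}[Optimality of Brownian motion]\label{thm:main}
Let $\phi\in\SP{4}$.
\begin{enumerate}
\item {\bf Guarantees.} Suppose that every step has size $s_n$. By
  tossing fair coins the adversary obtains the score $L_n$ against
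  every learner. The learner has a strategy that holds every adversary
  to at most $U_n$.
\item {\bf Smaller steps are better.} $L_n<L_{mn}<G(\tau)$ for every
  integer $m\ge2$.
\item {\bf The guarantees meet.}
  $\lim_{n\to\infty}L_n=\lim_{n\to\infty}U_n=G(\tau)$.
\end{enumerate}
Parts 1 and 3 hold already for $\phi\in\SP{2}$.
\end{theorem}

At time $t=i4^{-k}\realT$, the $k$th game of~\cite{Freund21} has
$n=4^k-i$ steps left, and passing from $k$ to $k+1$ replaces $n$ by
$4n$. So parts 1, 2 and 3 contain Theorems 8, 10 and 9 of that paper,
respectively, which together make up its optimality result.

\section{Preliminaries}

{\bf Notation:} $\xi$ denotes a fair sign. The variables $\xi$, $S_j$
and $Z$ are independent of each other and of the regrets. A random
variable $X$ is {\em symmetric} if $X$ and $-X$ have the same
distribution.

\medskip\noindent
{\bf Finiteness:} Expectations of non-negative quantities may be
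infinite. The regret $R$ stays bounded after finitely many iterations,
so continuous functions of $R$ have finite expectation.

\section{One iteration}\label{sec:one}

The learner's tool is convexity in the regret. Weights proportional to
the slope of a chord leave the adversary nothing better than a slightly
enlarged fair step.

\begin{lemma}\label{lem:chord}
Let $f:\reals\to\reals$ be convex and strictly increasing, let
$h\ge s(1+s)$, and put $D(x)=\frac{f(x+h)-f(x-h)}{2h}>0$. If the
learner plays $P=D/\E D(R)$, then every legal move of step size $s$
satisfies
\[
  \E f(R+y-\ell)\le\E f(R+h\xi).
\]
\end{lemma}

\begin{proof}
Since $|y-\ell|\le h$ and $f$ lies below its chord on $[R-h,R+h]$,
\[
  f(R+y-\ell)\le\frac{f(R+h)+f(R-h)}{2}+(y-\ell)D(R).
\]
The last term has mean zero, because $\ell=\E[D(R)\,y]/\E D(R)$.
\end{proof}

The second tool is convexity in the variance. This is the only place
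where the fourth derivative enters.

\begin{lemma}\label{lem:jensen}
Let $\phi\in\SP{4}$, let $X$ be symmetric with $\E X^2=s^2$, and let
$W$ be independent of $X$ and of $\xi$. Then
\[
  \E\phi(W+s\xi)\le\E\phi(W+X).
\]
The inequality is strict if $W$ is bounded and $|X|$ is not almost
surely constant.
\end{lemma}

\begin{proof}
Condition on $W=x$ and put
$g(v)=\frac12\bigl(\phi(x+\sqrt v)+\phi(x-\sqrt v)\bigr)$. For $r>0$,
\[
  g'(r^2)=\frac{d(r)}{4r},\qquad\mbox{where } d(r)=\phi'(x+r)-\phi'(x-r).
\]
We have $d(0)=0$ and $d''(r)=\phi'''(x+r)-\phi'''(x-r)>0$, so $d(r)/r$
is strictly increasing. Hence $g$ is strictly convex on $[0,\infty)$.
By symmetry and Jensen's inequality,
\[
  \E\phi(x+X)=\E g(X^2)\ge g(s^2)=\E\phi(x+s\xi),
\]
with equality only if $X^2$ is almost surely constant.
\end{proof}

\section{From discrete time to Brownian motion}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
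~
\begin{enumerate}
\item {\bf Guarantees.} If $y=s_n\xi$ then $\ell=0$ for all weights, so
fair coins lead to the final regret $R_0+s_nS_n$ and the score $L_n$.

For the learner, put $h=s_n(1+s_n)$ and $f_j(x)=\E\phi(x+hS_j)$. In an
iteration that is followed by $j$ more, use Lemma~\ref{lem:chord} with
$f=f_j$. It gives $\E f_j(R+y-\ell)\le\E f_{j+1}(R)$. Chaining these
inequalities bounds the final score $\E f_0(R)$ by $\E f_n(R_0)=U_n$.

\item {\bf Smaller steps are better.} Replace the $n$ steps of $sS_n$,
one at a time, by independent copies of $X=sS_m/\sqrt m$, or else of
$X=sZ$. Lemma~\ref{lem:jensen} gives, for all $n\ge1$ and $s>0$,
\begin{equation}\label{eqn:compare}
  B(n,s)<B(mn,s/\sqrt m)\qquad\mbox{and}\qquad B(n,s)<G(ns^2).
\end{equation}
In particular $L_n<L_{mn}<G(\tau)$.

\item {\bf The guarantees meet.} The central limit theorem, applied to
the bounded continuous function $\min(\phi,M)$ and followed by
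$M\to\infty$, gives $\liminf L_n\ge G(\tau)$. By part~1
and~(\ref{eqn:compare}),
\[
  L_n\le U_n\le G\bigl((1+s_n)^2\tau\bigr).
\]
If $G(\tau)=\infty$ we are done. If $G(v)<\infty$ for some $v>\tau$,
the right side tends to $G(\tau)$ by dominated convergence, with
majorant $\phi(R_0)+\phi(R_0+\sqrt v\,Z)$, and again we are done.

The remaining case is that $G$ is finite at $\tau$ and infinite beyond
it. This case, and the extension to $\SP{2}$, follow from
Lemma~\ref{lem:tail} of Appendix~\ref{app:tail} with
$f(x)=\E\phi(R_0+x)$. \qedhere
\end{enumerate}
\end{proof}

\section{Variable step sizes}\label{sec:variable}

The strategies in Theorem~\ref{thm:main}, like their originals
in~\cite{Freund21}, are for equal steps. Using both lemmas within each
iteration gives a learner that does not need to know the future step
sizes.

\begin{theorem}\label{thm:variable}
Let $\phi\in\SP{4}$, and let the adversary choose its step sizes in
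$(0,\sigma]$ adaptively. The adversary can force the score above any
number smaller than $G(\tau)$, and the learner can hold it to at most
$G((1+\sigma)^2\tau)$.
\end{theorem}

\begin{proof}
The first claim follows from $L_n\to G(\tau)$. For the second, put
$c=1+\sigma$. We may assume that $G(c^2\tau)<\infty$, so that
$\E\phi(x_0+c\sqrt\tau Z)<\infty$ for some $x_0$. Let
$u_v(x)=\E\phi(x+c\sqrt v\,Z)$. A normal density is bounded by a
multiple of any normal density of larger variance, so $u_v$ is finite
for $0\le v<\tau$. It is also convex and strictly increasing.

When the adversary announces a step $s$ that leaves time $v$, the
learner uses Lemma~\ref{lem:chord} with $f=u_v$ and $h=cs$. Together
with Lemma~\ref{lem:jensen} for a normal $X$ of variance $c^2s^2$, this
gives
\[
  \E u_v(R+y-\ell)\le\E u_v(R+cs\xi)\le\E u_{v+s^2}(R).
\]
Chaining bounds the final score by $\E u_\tau(R_0)=G(c^2\tau)$.
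\end{proof}

If the learner's bound is finite for some $\sigma$, it tends to
$G(\tau)$ as $\sigma\to0$, by the dominated convergence argument above.

\medskip\noindent
{\bf The limit is needed.} The informal summary in~\cite{Freund21}
could be read as saying that the game with $\sigma=1$ has value exactly
$G(\tau)$. The theorems there do not assert this, and it is false.

Take $\tau=1$, $R_0=0$ and, to begin with, $\phi_0(x)=(x+1)_+^3$. Since
$(z-1)_+^3\le\frac{27}{256}z_+^4$ and $\E Z_+^4=\frac32$, the Brownian
score is
\[
  \E(Z+1)^3+\E(Z-1)_+^3\le4+\tfrac{81}{512}<4+\tfrac16 .
\]
Now let the adversary take a single step of size $1$, with $y=1$ on one
third of the actions and $y=-1$ on the rest. Then $\ell=-\frac13$
against every learner, and the score is
\[
  \tfrac13\left(\tfrac73\right)^3+\tfrac23\left(\tfrac13\right)^3
  =4+\tfrac7{27}>4+\tfrac14 .
\]
For small $\delta>0$ the gap persists for
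$\phi(x)=\E\phi_0(x+\delta Z)$, which belongs to $\SP{4}$.

\appendix
\section{The boundary case}\label{app:tail}

The walk that defines $U_n$ has slightly more variance than its
Gaussian limit. De Moivre's classical ratio computation shows that the
thinner tails of the binomial distribution make up for the excess.

\begin{lemma}\label{lem:tail}
Let $f:\reals\to[0,\infty)$ be continuous and non-decreasing, and let
$s_n\le h_n\le s_n(1+s_n)$. Then $\E f(h_nS_n)\to\E f(\sqrt\tau Z)$.
\end{lemma}

\begin{proof}
Write $s=s_n$, $h=h_n$ and $Y=\sqrt\tau Z$. For $0\le j\le n$ of the
same parity as $n$, let
\[
  p_j=\Prob(S_n=j),\qquad q_j=\Prob\bigl(jh\le Y<(j+2)h\bigr).
\]
We first show that $p_j\le Cq_j$. Here $C$ and the bounds $O(1)$ depend
only on $\tau$.

With $z=i/n$ we have
$\frac{p_{i+2}}{p_i}=\frac{n-i}{n+i+2}\le\frac{1-z}{1+z}\le
e^{-2(z+z^3/3)}$. Multiply these bounds, starting from the central
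probability, which is $O(n^{-1/2})$. The exponents form a Riemann sum
of a bounded monotone function, within $O(1)$ of
$-n\int_0^{j/n}(z+z^3/3)\,dz$. Hence
\[
  p_j\le\frac1{\sqrt n}
  \exp\Bigl(-\frac{j^2}{2n}-\frac{j^4}{12n^3}+O(1)\Bigr).
\]
Evaluating the density of $Y$ at the right end of the interval, and
using $j\le n$ and $ns^2=\tau$, gives
\[
  q_j\ge\sqrt{\frac{2}{\pi n}}\exp\Bigl(-\frac{(j+2)^2(1+s)^2}{2n}\Bigr)
  \ge\frac1{\sqrt n}\exp\Bigl(-\frac{j^2}{2n}-\frac{sj^2}{n}-O(1)\Bigr).
\]
By the inequality of arithmetic and geometric means,
$\frac{sj^2}{n}\le\frac{j^4}{12n^3}+3\tau$. So $p_j\le Cq_j$.

By the central limit theorem $hS_n$ tends to $Y$ in distribution, so
$\liminf\E f(hS_n)\ge\E f(Y)$ by truncation. For the other direction we
may assume $\E f(Y)<\infty$. As $f$ is non-decreasing and
$p_j\le Cq_j$, for every $M>0$
\[
  \E f(hS_n)\le\E f\bigl(\min(hS_n,M)\bigr)
  +C\,\E\bigl[f(Y){\bf 1}\{Y>M\}\bigr].
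\]
The first term involves a bounded continuous function, so it converges
as $n\to\infty$ to a limit that is at most $\E f(Y)$. The second term
does not depend on $n$ and tends to $0$ as $M\to\infty$.
\end{proof}

\end{document}
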